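# Convergence to Local Minima for Non-negative Matrix Factorization: Generically and Linearly

Claude

*Autonomous unpublished manuscript*

## Abstract

Panageas, Skoulakis, Varvitsiotis and Wang introduced a concurrent multiplicative weights update for non-negative matrix factorization (NMF). Their guarantee is second-order stationarity of the limit, almost surely and provided that a limit exists. They raised the question of whether a natural algorithm provably converges to a local minimum. We show that their algorithm, unchanged, does so for generic data. For every inner dimension and every data matrix outside a proper algebraic set, almost every initialization converges, at a linear rate, to a local minimum satisfying strict complementarity. Some condition on the data is necessary: for an explicit $3\times3$ matrix, an open set of initializations converges to saddle points. The main difficulty is that even generic data have boundary saddles at which the linearized dynamics has no unstable direction. We exclude them by a volume argument on a center manifold.

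## 1 Introduction

Given $V\in\mathbb R_+^{n\times m}$ and $r\in\mathbb N$, NMF seeks non-negative factors of inner dimension $r$ whose product is close to $V$:

$$\min_{W\in\mathbb R_+^{n\times r},\ H\in\mathbb R_+^{r\times m}}F(W,H):=\tfrac12\|WH-V\|_F^2.\tag{NMF}$$

The problem is NP-hard [21], so the natural target for an iterative method is a local minimum. Most analyses stop at first-order conditions. The multiplicative rule of Lee and Seung [11] does not increase $F$, and stationarity has been studied for modified and regularized versions of it [12, 23]. Badeau, Bertin and Vincent [2] analyze the local stability of such rules.

The closest work is that of Panageas, Skoulakis, Varvitsiotis and Wang [16]. They move the problem to a simplex and update both factors concurrently by multiplicative weights (MWU). They obtain convergence to the set of fixed points. Using [15], they also show that a limit almost surely satisfies a second-order condition. This gives neither a limit, nor local minimality, nor a rate.

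Three general lines of work bear on these gaps.

- The Łojasiewicz inequality gives convergence of iterates [1]. Chen, Fan and So [4] recently extended this approach to Bregman methods by reparametrization. It does not distinguish minima from saddles.
- Saddle-avoidance theorems, from [10, 15] to the recent [13], need a linearly unstable direction. NMF has saddles without one (Section 2.1).
- Adding a generic linear term to an objective removes degenerate stationary points [20], and proximal methods can then be shown to find local minima [5]. The tilted problem, however, is no longer an instance of (NMF). Perturbing $V$ does not remove the degenerate saddles.

We know of no earlier result that gives convergence to local minima of (NMF) for generic data and arbitrary $r$.

### 1.1 Summary of results and significance

**Stationary points of (NMF).** Write $x=(W,H)$ as a single vector, and put $g=\nabla F$ and $\mathcal H=\nabla^2F$. A point $x^*\ge0$ is a *first-order stationary point* (FOSP) if $g(x^*)\ge0$ and $x_a^*g_a(x^*)=0$ for every coordinate $a$. At such a point let

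$$A=\{a:x_a^*>0\},\qquad B=\{a:x_a^*=0,\ g_a(x^*)=0\}.$$

*Strict complementarity* means $B=\emptyset$. A FOSP is a *weak second-order stationary point* (weak SOSP) if $\mathcal H_{AA}\succeq0$. It is a *SOSP* if $d^\top\mathcal Hd\ge0$ for all $d$ supported on $A\cup B$ with $d_B\ge0$. Every local minimum is a SOSP.

Let $\Delta$ be the unit simplex in $\mathbb R^{nr+rm}$ and $\Delta^\circ$ its relative interior.

> **Algorithm 1 (concurrent MWU [16]).** Choose $C>2r(nm)^{1/4}\|V\|_F^{1/2}$, a step size $0<\epsilon\le1/4$, and $x^0\in\Delta^\circ$. With $g$ computed for the data $V/C^2$, iterate $x^{t+1}=\Phi(x^t)$, where
> $$\Phi(x)_a=x_aR_a(x),\qquad R_a(x)=\frac{1-\epsilon g_a(x)}{1-\epsilon\langle x,g(x)\rangle}.$$
> The output at time $t$ is $(W^t,H^t)=Cx^t$.

**Main Theorem.** *For all $n,m,r$ there is a non-zero polynomial $\mathcal P$ on $\mathbb R^{n\times m}$ such that Algorithm 1 has the following properties.*

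1. *For every $V\ge0$ and every $x^0\in\Delta^\circ$, the sequence $(W^t,H^t)$ has a limit $(W^*,H^*)$. For almost every $x^0$, the limit is a weak SOSP of (NMF).*
2. *If $\mathcal P(V)\ne0$, then for almost every $x^0$ the limit is a **local minimum** of (NMF) and satisfies strict complementarity. Moreover, $\|(W^t,H^t)-(W^*,H^*)\|=O(\lambda^t)$ for some $\lambda<1$.*
3. *Let $r=2$, $C\ge33$ and*
$$V=\begin{pmatrix}1&0&0\\0&4&1\\0&1&4\end{pmatrix}.$$
*For a non-empty open set of initializations, the limit is not a SOSP, and hence not a local minimum.*

**Corollary.** *Let $V\ge0$ and $x^0$ be independent and have densities. For instance, $V$ may be any non-negative matrix plus arbitrarily small uniform non-negative noise. Then, with probability one, Algorithm 1 converges linearly to a local minimum of (NMF) for $V$.*

Part 2 is the main contribution. It assumes no separability, exact factorizability or good initialization. The constants in the rate depend on the orbit, and we make no polynomial-time claim. Part 1 removes the convergence hypothesis of [16] by known techniques.

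Part 3 also bears on the statement in [16], which is formulated for SOSPs. The result it invokes, [15, Definition 1.2 and Theorem 1.3], concerns weak SOSPs, and part 3 shows that the difference matters. (Our example has zero entries. The problem formulation in [16] allows them, although its pseudocode lists a positive input.) Part 2 establishes the SOSP conclusion for generic data. For projected gradient descent, a failure similar to part 3 appears in [14].

### 1.2 Proof techniques

Because the map $(W,H)\mapsto WH$ is bilinear, the stationarity equations become linear in $x$ once the residual $WH-V$ is frozen. We combine this with Sard's theorem to get two facts for generic $V$. First, $F$ is Morse–Bott on every coordinate subspace. Second, a single coordinate of $B$ carries no curvature of its own. (Kleinberg, Piliouras and Tardos [9] use a Sard-type argument for MWU in generic congestion games.)

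Now suppose that a set of positive measure converges to points with $B\ne\emptyset$. We pass to a center manifold and measure the coordinates in $B$ logarithmically. The first fact confines the orbits, during the time interval $[N,2N]$, to a region of volume $(\log N)^{O(1)}$. The second fact, together with a finite-time instability estimate, shows that the dynamics preserves volume along these orbits up to a constant factor. They therefore sweep out volume of order $N$, which is a contradiction.

Exact volume preservation in logarithmic coordinates is classical for bimatrix replicator dynamics [6, 8], and is used in [22] to rule out asymptotic stability. We borrow that idea. Here the full dynamics is dissipative, and we must exclude every basin of positive measure.

**Notation.** We write $w_k$ for the $k$-th column of $W$ and $h_k$ for the $k$-th row of $H$. The Euclidean norm is $|\cdot|$. The product $\circ$ and square roots act entrywise. For a set $I$ of coordinates, $\mathbb R^I$ is the space of vectors supported on $I$, and $T_I=\{d\in\mathbb R^I:\sum_ad_a=0\}$. The affine hull of $\Delta$ is $\Pi$. We write $\lesssim$ for an inequality up to a constant factor.

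## 2 Non-negative matrix factorization with regular data

Replacing $(V,x)$ by $(V/C^2,x/C)$ multiplies $F$ by a constant and preserves all the notions above. We may therefore take $C=1$ and assume

$$2r(nm)^{1/4}\|V\|_F^{1/2}<1.\tag{1}$$

Algorithm 1 is then MWU for the problem

$$\min_{x\in\Delta}F(x).\tag{S-NMF}$$

**Stationary points of (S-NMF).** A point $x^*\in\Delta$ with support $A$ is a FOSP of (S-NMF) if, for some $c$, we have $g_a(x^*)=c$ on $A$ and $g_a(x^*)\ge c$ elsewhere. It is a weak SOSP of (S-NMF) if in addition $\mathcal H$ is positive semidefinite on $T_A$.

We use two standard results from dynamical systems.

**Theorem 1.** *Let $\Phi$ be a $C^\infty$ local diffeomorphism with a fixed point $x^*$.*

*(a) (Center-stable manifold theorem [19, Theorem III.7].) If $D\Phi(x^*)$ has an eigenvalue of modulus greater than $1$, then the points whose forward orbits stay in a sufficiently small neighborhood of $x^*$ form a null set.*

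*(b) (Reduction theorem [18, Chapter 5]; see also [7].) If all eigenvalues have modulus at most $1$, then there are $C^4$ local coordinates $(\xi,v)$ centered at $x^*$ in which*
$$\Phi(\xi,v)=(\Psi(\xi),\Lambda(\xi,v)v),\qquad\|\Lambda\|\le\lambda<1.$$
*The center manifold $\mathcal W=\{v=0\}$ is tangent at $x^*$ to the generalized eigenspace of the eigenvalues of modulus $1$.*

In (b), $\mathcal W$ contains every fixed point near $x^*$.

Our first lemma holds for all data. Its part (b) is essentially in [15], and part (c) adapts [16]. We include the proofs to fix the step size and the notion of stationarity.

**Lemma 1.** *(a) Every orbit in $\Delta^\circ$ converges to a FOSP of (S-NMF).*

*(b) For almost every initialization, the limit is a weak SOSP of (S-NMF).*

*(c) At every weak SOSP of (S-NMF) we have $c=0$, $\mathcal H_{AA}\succeq0$, and $\|w_k\|_1\ne\|h_k\|_1$ for some $k$. In particular, it is a weak SOSP of (NMF).*

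We call $V$ **regular** if it satisfies the following two conditions, in which no sign constraints are placed on $x$.

- **(R1)** For every $I$, the function $F|_{\mathbb R^I}$ is Morse–Bott. That is, near each of its critical points, its critical set is a smooth manifold with tangent space $\ker\mathcal H_{II}$.
- **(R2)** Let $I=A\cup\{b\}$ for any set $A$ and any $b\notin A$, and let $x\in\mathbb R^A$ satisfy $g_I(x)=0$. If $d\in\mathbb R^I$ has $d_b=1$ and $(\mathcal Hd)_A=0$, then $(\mathcal Hd)_b=0$.

Both conditions are invariant under positive scaling of $V$.

**Lemma 2.** *There is a non-zero polynomial $\mathcal P$ such that $V$ is regular whenever $\mathcal P(V)\ne0$.*

**Lemma 3.** *Let $V$ be regular, and let an orbit converge to a weak SOSP $x^*$ of (S-NMF).*

*(a) We have $F(x^t)-F(x^*)=O(t^{-2})$ and $|\sqrt{x^t}-\sqrt{x^*}|=O(t^{-1/2})$.*

*(b) If $B=\emptyset$, then $x^*$ is a local minimum of (NMF) and the convergence is linear.*

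**Theorem 2.** *Let $V$ be regular. The initializations in $\Delta^\circ$ that converge to a weak SOSP of (S-NMF) with $B\ne\emptyset$ form a null set.*

Part 1 of the Main Theorem is Lemma 1. Part 2 follows from Lemmas 1 and 2, Theorem 2 and Lemma 3(b). Part 3 is proved in Section 7.

### 2.1 An illustrative example

Let $V$ be any positive matrix of rank at least two, and let $r\ge2$. Take $w_1h_1$ to be the best rank-one approximation of $V$, which is positive, and set all other components to zero. By (1), we can rescale $(w_1,h_1)$, keeping its product, so that the point lies in $\Delta$.

This point is a weak SOSP, and $B$ consists of all its zero coordinates. The residual $w_1h_1-V$ is non-zero and orthogonal to $w_1h_1$, so it has a negative entry $(i,j)$. Increasing $W_{i2}$ and $H_{2j}$ together decreases $F$, so the point is a saddle. Yet by Lemma 4 below, $D\Phi$ has no unstable eigenvalue there. Thus generic data do have the degenerate points treated in Theorem 2.

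### 2.2 Calculating derivatives

Let $\phi(x)=WH$, $J=D\phi(x)$ and $E=\phi(x)-V$. For $d=(d_W,d_H)$, define the symmetric operator $S_Ed=(Ed_H^\top,\ d_W^\top E)$. Then

$$g=S_Ex=J^\top E,\qquad\mathcal H=S_E+J^\top J.\tag{2}$$

On $\Delta$ we have $\|WH\|_F\le1/4$ and $\|J\|\le1$, while $\|V\|_F\le1/4$ by (1). Hence

$$|g|\le\tfrac12,\qquad\|\mathcal H\|\le\tfrac32,\qquad Z:=1-\epsilon\bar g\in[\tfrac78,\tfrac98],\quad\text{where }\bar g=\langle x,g\rangle.\tag{3}$$

Let $D_k$ be the diagonal matrix equal to $1$ on the coordinates of $w_k$, to $-1$ on those of $h_k$, and to $0$ elsewhere. The function $F$ is invariant under $(w_k,h_k)\mapsto(e^\tau w_k,e^{-\tau}h_k)$. Differentiating in $\tau$, and then in $x$, gives

$$\langle g,D_kx\rangle=0,\qquad\mathcal HD_kx=-D_kg.\tag{4}$$

We regard $\Phi$ as a rational map on a neighborhood of $\Delta$ in $\Pi$. At a FOSP $x^*$ of (S-NMF) with support $A$, put $\langle d,e\rangle_*=\sum_{a\in A}d_ae_a/x_a^*$.

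**Lemma 4.** *At a FOSP $x^*$ of (S-NMF), all eigenvalues of $D\Phi$ are real and positive. They are all at most $1$ if and only if $x^*$ is a weak SOSP. If $I=\{a:g_a(x^*)=c\}$, then*

$$\langle D\Phi\,d-d,e\rangle_*=-\frac\epsilon Z\,e^\top\mathcal Hd\qquad(d\in T_I,\ e\in T_A).\tag{5}$$

*Proof.* For $a\notin A$ we have $(D\Phi\,d)_a=R_a(x^*)d_a$. So $T_A$ is invariant, and the eigenvalues on the quotient are $R_a(x^*)\in(0,1]$.

Differentiating $\Phi(x)=x-\frac\epsilon Z(x\circ g-\bar gx)$ along $d\in T_I$ gives

$$D\Phi\,d=d-\frac\epsilon Z\big(x^*\circ\mathcal Hd-\langle x^*,\mathcal Hd\rangle x^*\big),$$

which implies (5). Thus $D\Phi$ is self-adjoint on $T_A$ for $\langle\cdot,\cdot\rangle_*$. Since $|d|^2\le\langle d,d\rangle_*$ on $T_A$, (3) places its eigenvalues there in $[4/7,10/7]$. By (5), none exceeds $1$ exactly when $\mathcal H\succeq0$ on $T_A$. ∎

**Lemma 5.** *Let $Y\subset\Delta$. Suppose that each point of $Y$ has an open neighborhood $U$ such that the points of $\Delta^\circ$ whose orbits stay in $U$ and converge to a point of $Y\cap U$ form a null set. Then the points of $\Delta^\circ$ whose orbits converge to a point of $Y$ form a null set.*

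*Proof.* By Lemma 4, the rational function $\det D\Phi$ is non-zero at a minimizer of (S-NMF). So $\Phi$ is a local diffeomorphism off a null set, and preimages of null sets are null. Cover $Y$ by countably many of the neighborhoods $U$. An orbit converging to a point of $Y$ eventually stays in one that contains its limit. Its initial point therefore lies in a countable union of iterated preimages of null sets. ∎

## 3 Proof of Lemma 1

**(a)** Put $\sigma(x)^2=\sum_ax_a(g_a-\bar g)^2$. Since $R_a-1=-\epsilon(g_a-\bar g)/Z$, we have

$$\langle g,\Phi(x)-x\rangle=-\epsilon\sigma^2/Z,\qquad|\Phi(x)-x|\le\epsilon\sigma/Z.$$

Taylor's theorem, (3) and the inequality $|\sqrt R-1|\le|R-1|$ give

$$F(x)-F(\Phi(x))\ge\tfrac\epsilon2\sigma(x)^2,\qquad|\sqrt{\Phi(x)}-\sqrt x|\le2\epsilon\sigma(x).\tag{6}$$

The function $z\mapsto F(z\circ z)$ is analytic on the unit sphere, and its Riemannian gradient at $\sqrt x$ has norm $2\sigma(x)$. By the Łojasiewicz gradient inequality (see [1]), each $x^*\in\Delta$ has a neighborhood in $\Delta$ on which

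$$|F(x)-F(x^*)|^\theta\lesssim\sigma(x)\tag{7}$$

for some $\theta\in[1/2,1)$. Let $f_t=F(x^t)-F(x^*)$. Whenever $x^t$ is in this neighborhood and $f_{t+1}\ge0$, (6), (7) and the concavity of $f\mapsto f^{1-\theta}$ give

$$|\sqrt{x^{t+1}}-\sqrt{x^t}|\lesssim f_t^{1-\theta}-f_{t+1}^{1-\theta}.\tag{8}$$

Take $x^*$ to be an accumulation point of the orbit, so that $f_t\downarrow0$. Start at a time when $x^t$ is very close to $x^*$. Summing (8) shows by induction that the orbit stays in the neighborhood and has finite length. Hence $x^t\to x^*$.

The limit is a fixed point, so $g_a=\bar g=:c$ on its support. If $x_a^*=0$ and $g_a(x^*)<c$, then $R_a(x^t)>1$ for all large $t$. This is incompatible with $0<x_a^t\to0$.

**(b)** Apply Lemma 4, Theorem 1(a) and Lemma 5 to the set of FOSPs that are not weak SOSPs.

**(c)** Suppose that $\|w_k\|_1=\|h_k\|_1$ for all $k$. Then $D_kx^*\in T_A$, and (4) gives

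$$0\le(D_kx^*)^\top\mathcal H(D_kx^*)=-c\,(\|w_k\|_1+\|h_k\|_1).$$

Summing over $k$ shows $c\le0$. Since $c=\langle x^*,g\rangle=2\langle WH-V,WH\rangle$, it follows that $\|WH\|_F\le\|V\|_F$. Therefore

$$\|w_k\|_1^2=\|w_k\|_1\|h_k\|_1\le\sum_{i,j}(WH)_{ij}\le\sqrt{nm}\,\|V\|_F.$$

As $2\sum_k\|w_k\|_1=1$, this contradicts (1).

So for some $k$ the vector $s=D_kx^*\in\mathbb R^A$ has non-zero coordinate sum. The first identity in (4) reads $c\sum_as_a=0$, so $c=0$. The second then yields

$$(\mathcal Hs)_{A\cup B}=0,\qquad\mathbb R^A=T_A\oplus\mathbb Rs.\tag{9}$$

Hence $\mathcal H_{AA}\succeq0$. ∎

## 4 Proof of Lemma 2

Fix coordinate sets $A\subset I$. Treating $E$ as an independent variable, consider

$$\Sigma=\{(x,E)\in\mathbb R^A\times\mathbb R^{n\times m}:(S_Ex)_I=0\}.$$

Partition $\mathbb R^{n\times m}$ into finitely many smooth semialgebraic manifolds, on each of which the linear map $\mathbb R^A\ni x\mapsto(S_Ex)_I$ has constant rank [3]. Over each of them, $\Sigma$ is a smooth vector bundle $\Sigma_j$.

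Let $\psi(x,E)=\phi(x)-E$. By Sard's theorem, the critical values of $\psi|_{\Sigma_j}$ form a null set. This set is semialgebraic, so it lies in the zero set of a non-zero polynomial. Let $\mathcal P$ be the product of these polynomials over all $A$, $I$ and $j$.

Assume $\mathcal P(V)\ne0$. Let $x\in\mathbb R^A$ satisfy $g_I(x)=0$, and put $E=\phi(x)-V$. Then $(x,E)$ lies in some $\Sigma_j$ and is a regular point of $\psi|_{\Sigma_j}$. We claim that

$$d\in\mathbb R^I,\ (\mathcal Hd)_A=0\quad\Longrightarrow\quad Jd=0\ \text{ and }\ \mathcal Hd=S_Ed.\tag{10}$$

Indeed, for every matrix $\dot V$ there is a tangent vector $(\dot x,\dot E)$ to $\Sigma_j$ with $J\dot x-\dot E=\dot V$. Tangency implies $\dot x\in\mathbb R^A$ and $(S_E\dot x+J^\top\dot E)_I=0$. By (2), this says $(\mathcal H\dot x)_I=(J^\top\dot V)_I$. Hence

$$\langle Jd,\dot V\rangle=\langle d,\mathcal H\dot x\rangle=\langle\mathcal Hd,\dot x\rangle=0.$$

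Since $\dot V$ is arbitrary, (10) follows.

**Condition (R1).** Take $A=I$. The fiber of $\psi|_{\Sigma_j}$ over $V$ is a manifold contained in the graph of $\phi-V$. It therefore projects diffeomorphically onto a submanifold $\mathcal C_-\subset\mathbb R^I$, which consists of critical points of $F|_{\mathbb R^I}$.

If $d\in\ker\mathcal H_{II}$, then (10) gives $(S_Ed)_I=0$ and $Jd=0$. The first equation says that $(d,0)$ is tangent to a fiber of the bundle $\Sigma_j$. The second says that $D\psi(d,0)=0$. Thus $T_x\mathcal C_-\supset\ker\mathcal H_{II}$.

Now choose a maximal independent set of rows of $\mathcal H_{II}$. Near $x$, the corresponding equations $g_a=0$ define a manifold $\mathcal C_+\subset\mathbb R^I$ with $T_x\mathcal C_+=\ker\mathcal H_{II}$. Near $x$ the critical set contains $\mathcal C_-$ and is contained in $\mathcal C_+$, while $\dim\mathcal C_-\ge\dim\mathcal C_+$. So the three sets coincide near $x$.

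**Condition (R2).** Take $I=A\cup\{b\}$ and $d$ as in (R2). By (10), $(S_Ed)_A=0$. By the definition of $S_E$,

$$\langle d_W,(S_Ed)_W\rangle=\langle E,d_Wd_H\rangle=\langle d_H,(S_Ed)_H\rangle.$$

Of the two outer expressions, the one for the factor containing $b$ equals $(S_Ed)_b$, and the other is zero. Therefore $(\mathcal Hd)_b=(S_Ed)_b=0$. ∎

## 5 Proof of Lemma 3

We show that (7) holds at $x^*$ with $\theta=3/4$, and with $\theta=1/2$ if $B=\emptyset$. Throughout, $x\in\Delta$ is close to $x^*$ and $g=g(x)$.

Take $k$ from Lemma 1(c). By (4),

$$\bar g\sum_a(D_kx)_a=-\sum_a(D_kx)_a(g_a-\bar g).$$

The sum on the left is bounded away from zero. By Cauchy–Schwarz, the right side is at most $\sigma$ in absolute value. Thus

$$\sum_ax_ag_a^2=\sigma^2+\bar g^2\lesssim\sigma^2.\tag{11}$$

Let $I=\{a:x_a>|g_a|\}$, so that $A\subset I\subset A\cup B$. Let $x'$ be the orthogonal projection of $x$ onto $\mathbb R^I$, and let $\rho=\max_a\min(x_a,|g_a|)$. Then $|x-x'|\lesssim\rho$ and $|g_I(x')|\lesssim\rho$.

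The point $x^*$ is critical for $F|_{\mathbb R^I}$. By (R1) and the Morse–Bott lemma, $F|_{\mathbb R^I}-F(x^*)$ is a quadratic form in suitable local coordinates. Hence $|F(x')-F(x^*)|\lesssim|g_I(x')|^2$ (compare [17]). There are finitely many sets $I$, so Taylor's theorem at $x$ gives

$$|F(x)-F(x^*)|\lesssim\rho^2+\sum_{a\notin I}x_a|g_a|.\tag{12}$$

**(a)** By (11), $\rho^3\lesssim\sigma^2$. For $a\notin I$ we have $x_a\le|g_a|$, so $x_a|g_a|\le(x_ag_a^2)^{2/3}$. The right side of (12) is therefore $O(\sigma^{4/3})$, which is (7) with $\theta=3/4$.

Now (6) gives $f_t-f_{t+1}\gtrsim f_t^{3/2}$ for large $t$, so $f_t=O(t^{-2})$. Summing (8) gives $|\sqrt{x^t}-\sqrt{x^*}|\lesssim f_t^{1/4}=O(t^{-1/2})$.

**(b)** If $B=\emptyset$, then $I=A$. Moreover, $x_a$ is bounded away from zero for $a\in A$, and $g_a$ is positive and bounded away from zero for $a\notin A$. By (11), the right side of (12) is $O(\sigma^2)$, so $\theta=1/2$. By (6), $f_t$ decays geometrically, and by (8) so does $|x^t-x^*|$.

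Finally, let $x\ge0$ be close to $x^*$, not necessarily in $\Delta$, and let $x'$ be its projection onto $\mathbb R^A$. Then $F(x)\ge F(x')$, because $g_a>0$ near $x^*$ for $a\notin A$. Also $F(x')\ge F(x^*)$, by the Morse–Bott lemma and $\mathcal H_{AA}\succeq0$. ∎

## 6 Proof of Theorem 2

At a weak SOSP of (S-NMF), let $\mathcal K=T_A\cap\ker\mathcal H_{AA}$, and let $\ell$ be the rank of the map $\mathcal K\ni d\mapsto(\mathcal Hd)_B$. Call $(A,B,\ell)$ the *type* of the point. There are finitely many types.

Fix a weak SOSP $x^*$ with $B\ne\emptyset$. For a small neighborhood $U$ of $x^*$, let $\Omega$ be the Borel set of points in $\Delta^\circ$ whose orbits stay in $U$ and converge to a weak SOSP in $U$ of the same type as $x^*$. By Lemma 5, it suffices to prove that $\Omega$ is null. Every smallness requirement on $U$ below depends only on $\Phi$ and $x^*$.

### Step 1: Coordinates on the center manifold

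Let $A\subset I\subset A\cup B$. By (R1) and (9), the critical manifold of $F|_{\mathbb R^I}$ is transversal to $\Pi$ at $x^*$. Near $x^*$, its intersection $\mathcal M_I$ with $\Pi$ is therefore a manifold of dimension $\dim\ker\mathcal H_{II}-1$. On $\mathcal M_I$ we have $x\circ g=0$, so $\mathcal M_I$ consists of fixed points. In particular, $\mathcal M_A$ has tangent space $\mathcal K$. Put $\kappa=\dim\mathcal K$.

By Lemma 4, Theorem 1(b) applies and gives a center manifold $\mathcal W$. The proof of Lemma 4 shows that the generalized eigenspace of the eigenvalue $1$ lies in $T_{A\cup B}$, meets $T_A$ in $\mathcal K$, and projects onto $\mathbb R^B$. Choose a $\langle\cdot,\cdot\rangle_*$-orthonormal basis $e^1,\dots,e^\kappa$ of $\mathcal K$. Then

$$p_i=\langle x-x^*,e^i\rangle_*\quad(1\le i\le\kappa),\qquad y_b=x_b\quad(b\in B)$$

are local coordinates on $\mathcal W$.

The submanifold $\{y=0\}$ of $\mathcal W$ contains $\mathcal M_A$ and has the same dimension, so the two coincide near $x^*$. Hence $\Psi=\Phi|_{\mathcal W}$ has the form

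$$p^+=p+\sum_{b\in B}y_bu_b(p,y),\qquad y_b^+=y_bR_b(p,y),\tag{13}$$

with $u_b$ and $R_b$ of class $C^3$. On $\mathcal M_A$ we have $R_b=1-\epsilon g_b$. Together with (5), this gives the symmetry

$$u_b(0,0)=\nabla_pR_b(0,0)=\gamma_b,\qquad\text{where }\gamma_b:=-\epsilon\big((\mathcal He^i)_b\big)_{i\le\kappa}.\tag{14}$$

Let $B_0=\{b\in B:\gamma_b=0\}$ and $B_1=B\setminus B_0$. We claim that

$$\text{for }b\in B_0,\text{ every }(p,y)\text{ near }0\text{ with }y\text{ supported on }\{b\}\text{ is fixed.}\tag{15}$$

By (9) and $\gamma_b=0$, the column $\mathcal H_{Ab}$ is orthogonal to $\ker\mathcal H_{AA}=\mathcal K\oplus\mathbb Rs$. It therefore lies in the range of $\mathcal H_{AA}$. With $I=A\cup\{b\}$, there is thus $d\in\mathbb R^I$ such that $d_b=1$ and $(\mathcal Hd)_A=0$. By (R2), $d\in\ker\mathcal H_{II}$. This kernel also contains $\ker\mathcal H_{AA}$, so $\dim\mathcal M_I\ge\kappa+1$. But $\mathcal M_I$ lies in the $(\kappa+1)$-dimensional submanifold of $\mathcal W$ described in (15), so they coincide near $x^*$. This proves (15).

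In particular,

$$u_b(p,0)=0\quad\text{and}\quad R_b(p,0)=1\qquad(b\in B_0).\tag{16}$$

### Step 2: Logarithmic volume

On $\{y>0\}$ define the measure $d\mu=dp\prod_bdy_b/y_b$. The Jacobian of $\Psi$ with respect to $\mu$ is

$$\omega=\det D\Psi\Big/\prod_{b\in B}R_b,$$

which is $C^2$ on a full neighborhood of the origin.

Let $B'$ be either empty or a singleton in $B_0$. The submanifold on which $y$ is supported on $B'$ consists of fixed points. At each of its points, $D\Psi$ is the identity on the tangent space and acts on the quotient as $\operatorname{diag}(R_b)_{b\notin B'}$. Also $R_b=1$ there for $b\in B'$. So $\omega=1$ on this submanifold. Expanding in $y$ at fixed $p$, we obtain

$$|\log\omega(p,y)|\lesssim\sum_{b\in B_1}|y_b|+|y|^2.\tag{17}$$

### Step 3: Orbits with uniform bounds

Take $U$ to be a small product neighborhood in the coordinates of Theorem 1(b), with $\Psi$ injective on $U\cap\mathcal W$. Suppose, for a contradiction, that $\Omega$ has positive measure.

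An orbit $x^t=(\xi^t,v^t)$ starting in $\Omega$ has a shadow $\xi^t=(p^t,y^t)$ in $U\cap\mathcal W$. The shadow is an orbit of $\Psi$, lies within $O(\lambda^t)$ of $x^t$, and has the same limit $(p^\infty,0)$. By Fubini's theorem, the initial points of the shadows contain a Borel set of positive measure in $\mathcal W$.

For $b\in B$ we have $R_b(x^t)\to R_b(p^\infty,0)=1$, so $x_b^t=e^{-o(t)}$. Hence $y_b^t>0$ for large $t$, and then for all $t$ by (13).

Put $z=2\sqrt y$ and $\tau_t=\lceil t^{2/3}\rceil$. By (6), Lemma 3(a) and Cauchy–Schwarz,

$$|\sqrt{x^{t+j}}-\sqrt{x^t}|\lesssim\sqrt j/t.$$

This estimate and the distance estimate in Lemma 3(a) pass to the shadow with exponentially small errors. Their constants depend on the orbit. By countable additivity, however, there are an integer $M$ and a Borel set $\Omega_0$ of initial points of shadows, with $\mu(\Omega_0)>0$, on which the following hold for all $t\ge1$ and $b\in B$:

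$$y_b^0\ge1/M,\qquad0<y_b^t\le M/t,\qquad|p^t-p^\infty|\le Mt^{-1/2},\tag{18}$$

$$|(p^{t+j},z^{t+j})-(p^t,z^t)|\le Mt^{-2/3}\qquad(0\le j\le\tau_t).\tag{19}$$

From now on, implied constants may depend on $M$, but not on the orbit or on $t$. By (17) and (18), $\sum_{j<t}|\log\omega(\xi^j)|=O(\log t)$. Hence

$$\mu(G)\le t^{O(1)}\mu(\Psi^tG)\qquad\text{for Borel }G\subset\Omega_0\text{ and }t\ge2.\tag{20}$$

### Step 4: The coordinates in $B_1$ are almost surely summable

There is nothing to prove if $B_1=\emptyset$. Otherwise let

$$G_t=\{\xi^0\in\Omega_0:\max_{b\in B_1}z_b^t\ge t^{-3/5}\}.$$

We show that $\sum_t\mu(G_t)<\infty$. Put $q=\dim\mathcal W$ and $\eta=\frac18\min_{b\in B_1}|\gamma_b|$, and let $t$ be large. In the coordinates $(p,z)$, the map (13) is the $C^2$ map

$$p^+=p+\tfrac14\sum_{a\in B}z_a^2u_a(p,z\circ z/4),\qquad z_a^+=z_a\sqrt{R_a(p,z\circ z/4)}.$$

Cover $\Psi^tG_t$ by $t^{O(1)}$ cubes of side $t^{-2/3}$ in these coordinates. Fix one cube and a point $(\bar p,\bar z)$ of $\Psi^tG_t$ in it. Choose $b\in B_1$ maximizing $\bar z_b$, and put $\zeta=\bar z_b\ge t^{-3/5}$. By (19), all points of $\Psi^tG_t$ in the cube remain for $\tau_t$ steps in a ball $\mathcal B$ of radius $O(t^{-2/3})=o(\zeta)$ about $(\bar p,\bar z)$.

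*The derivative on $\mathcal B$.* Let $L$ be the symmetric matrix with zero $(p,p)$ block, with $(p,z_a)$ block $\frac12\bar z_a\gamma_a$, and with $(z,z)$ block $\operatorname{diag}(\sqrt{\bar R_a}-1)$. Here $\bar R_a$ is the value of $R_a$ at $(\bar p,\bar z)$. By (18), $\|L\|=O(t^{-1/2})$.

At $(\bar p,\bar z)$, the diagonal blocks of $D\Psi$ agree with those of $\mathrm{Id}+L$ up to $O(1/t)$. Up to the same error, the off-diagonal blocks are

$$\tfrac12\bar z_au_a(\bar p,0)\qquad\text{and}\qquad\bar z_a\nabla_p\sqrt{R_a}(\bar p,0).$$

For $a\in B_0$, both vanish by (16). For $a\in B_1$, (14) shows that both differ from $\frac12\bar z_a\gamma_a$ by an arbitrarily small multiple of $\zeta$, provided $U$ is small. Since $D\Psi$ is Lipschitz, for small $U$ and large $t$ we get

$$\|D\Psi-\mathrm{Id}-L\|\le\frac{\eta\zeta}{4q}\qquad\text{on }\mathcal B.\tag{21}$$

*An expanding direction.* Along the next $\tau_t$ steps from $(\bar p,\bar z)$, the coordinate $z_b$ stays in $[\zeta/2,2\zeta]$, and $\log R_b=\log\bar R_b+O(t^{-2/3})$. Hence $\tau_t\log\bar R_b=O(1)$, so $\bar R_b-1=O(t^{-2/3})$.

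Let $e$ be the unit vector with $p$-part $\gamma_b/(\sqrt2|\gamma_b|)$, with $z_b$-coordinate $1/\sqrt2$, and with all other coordinates zero. Then

$$e^\top Le=\tfrac12\zeta|\gamma_b|+O(t^{-2/3})\ge3\eta\zeta.$$

As $L$ has at most $q$ eigenvalues, some $\nu\in[\eta\zeta,2\eta\zeta]$ is at distance at least $\eta\zeta/(2q)$ from all of them. Define $Q(d)=d^\top(L-\nu)d$. Then $Q(e)\ge\eta\zeta$.

Let $d$ be the difference of two points of $\mathcal B$, and $d^+$ the difference of their images. Put $\chi=(L-\nu)d$, so that $|\chi|\ge\eta\zeta|d|/(2q)$. By (21), $d^+=(1+\nu)d+\chi'$ with $|\chi'-\chi|\le|\chi|/2$. For large $t$ it follows that

$$\begin{aligned}Q(d^+)&=(1+\nu)^2Q(d)+2(1+\nu)\langle\chi,\chi'\rangle+Q(\chi')\\&\ge(1+\nu)^2Q(d)+\big(1-\tfrac94\|L-\nu\|\big)|\chi|^2\\&\ge(1+\nu)^2Q(d).\end{aligned}$$

Suppose that two points of $\Psi^tG_t$ in the cube differ by $\delta e$. Both stay in $\mathcal B$ for $\tau_t$ steps, so

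$$(1+\eta\zeta)^{2\tau_t}\,\eta\zeta\,\delta^2\le1.$$

Since $\zeta\tau_t\ge t^{1/15}$, we get $|\delta|\le\exp(-c_0t^{1/15})$ for a constant $c_0>0$.

*The measure estimate.* In the cube, $dy_b/y_b=2\,dz_b/z_b\le4t^{3/5}dz_b$. For $a\ne b$, (13) and (18) give $|\log y_a^t|=O(t)$. Fix these other coordinates, integrate in $(p,z_b)$ along lines parallel to $e$, and then integrate over the variables $\log y_a$. Summing over the cubes gives

$$\mu(\Psi^tG_t)\le t^{O(1)}\exp(-c_0t^{1/15}).$$

By (20), $\sum_t\mu(G_t)<\infty$. By the Borel–Cantelli lemma, almost every orbit from $\Omega_0$ satisfies $y_b^t\le t^{-6/5}$ for all $b\in B_1$ and all large $t$.

### Step 5: The orbits sweep out a large volume

By Step 4, (17) and (18), the sum $\sum_t|\log\omega(\xi^t)|$ is finite almost everywhere on $\Omega_0$. Replace $\Omega_0$ by a subset of positive measure on which this sum is bounded. Then $\mu(\Psi^t\Omega_0)\ge c_1>0$ for all $t$.

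Suppose that $\Psi^t\xi=\Psi^{t'}\xi'$ with $\xi,\xi'\in\Omega_0$ and $t>t'$. By injectivity, $\Psi^{t-t'}\xi=\xi'$. Since $B\ne\emptyset$, (18) gives $1/M\le M/(t-t')$. So no point belongs to more than $M^2+1$ of the sets $\Psi^t\Omega_0$, and

$$\mu\Big(\bigcup_{N\le t\le2N}\Psi^t\Omega_0\Big)\ge\frac{c_1N}{M^2+1}.\tag{22}$$

### Step 6: The orbits are confined to a small volume

Write $R=(R_b)_{b\in B}$ and $\Gamma(p)=D_pR(p,0)$. Recall that $R_b=1-\epsilon g_b$ on $\mathcal M_A$, and that every limit has the type of $x^*$. Thus $R(p,0)=\mathbf 1$ and $\operatorname{rank}\Gamma(p)=\ell$, both at $p=0$ and at every limit $p=p^\infty$.

Choose $\ell$ components of $R(\cdot,0)-\mathbf 1$ with independent gradients at $0$. For small $U$, their common zero set is a Lipschitz graph of dimension $\kappa-\ell$ that contains all the limits. The limits can therefore be covered by $O(N^{(\kappa-\ell)/2})$ balls of radius $N^{-1/2}$, each centered at one of the limits.

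Fix such a ball, with center $\hat p$. Consider an orbit from $\Omega_0$ whose limit lies in it, and a time $t\in[N,2N]$. By (18),

$$|p^t-\hat p|=O(N^{-1/2}).$$

By Taylor's theorem and (18), for $j\ge1$,

$$\log R(p^j,y^j)=\Gamma(p^\infty)(p^j-p^\infty)+O(1/j).$$

The vector $\Theta=\sum_{1\le j<t}(p^j-p^\infty)$ has norm $O(N^{1/2})$, and $\|\Gamma(p^\infty)-\Gamma(\hat p)\|=O(N^{-1/2})$. Summing over $j$ gives

$$\log y^t=\Gamma(\hat p)\Theta+O(\log N).$$

So $\log y^t$ lies within $O(\log N)$ of a ball of radius $O(N^{1/2})$ in a fixed $\ell$-dimensional subspace.

The measure $\mu$ is Lebesgue measure in $(p,\log y)$. Summing over the balls, we bound the left side of (22) by

$$O\big(N^{(\kappa-\ell)/2}\cdot N^{-\kappa/2}\cdot N^{\ell/2}(\log N)^{|B|-\ell}\big)=O\big((\log N)^{|B|}\big).$$

For large $N$ this contradicts (22). Hence $\Omega$ is null. ∎

## 7 An example with attracting saddles

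We prove part 3 of the Main Theorem. The value $C=4r(nm)^{1/4}\|V\|_F^{1/2}\approx33.7$ prescribed in [16] satisfies $C\ge33$.

We work in the unscaled variables, whose entries sum to $C$. One step multiplies coordinate $a$ by $1-\epsilon C^{-3}g_a$ and then by a factor common to all coordinates. Write

$$W=\begin{pmatrix}w&\gamma\\\alpha&u\end{pmatrix},\qquad H=\begin{pmatrix}h&\beta^\top\\\delta&v^\top\end{pmatrix},\qquad V'=\begin{pmatrix}4&1\\1&4\end{pmatrix},$$

with $\alpha,\beta,u,v\in\mathbb R^2$, and put $y=(\alpha,\beta,\gamma,\delta)$. Then

$$2F=(wh+\gamma\delta-1)^2+|w\beta+\gamma v|^2+|h\alpha+\delta u|^2+\|\alpha\beta^\top+uv^\top-V'\|_F^2.$$

Choose $\tau\in(0,1/6)$ with $2+2\tau+5/\tau=C$. Let $x^\circ$ be the point with

$$y=0,\qquad w=h=1,\qquad u=u^\circ:=\tau(1,1)^\top,\qquad v=v^\circ:=\tfrac5{2\tau}(1,1)^\top.$$

Then $g(x^\circ)=0$. Since $u^\circ v^{\circ\top}$ is the best rank-one approximation of $V'$, we have $F\ge F(x^\circ)$ on $\{y=0\}$. As $x\to x^\circ$,

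$$F(x)=F(x|_{y=0})+Q(y)+o(|y|^2),\qquad\nabla_yF=\nabla Q(y)+o(|y|),$$

where

$$Q(y)=\tfrac12|\beta+\gamma v^\circ|^2+\tfrac12|\alpha+\delta u^\circ|^2-\tfrac32(\alpha_1-\alpha_2)(\beta_1-\beta_2).$$

**An invariant cone.** Consider the non-negative $y$ that satisfy

$$\alpha_i\le0.02\,\tau\delta,\qquad\beta_j\le0.4\,\tau\delta,\qquad\gamma\le\tau\delta.\tag{23}$$

On this cone, $|y|=O(\delta)$ and $Q\ge(1-0.024)\tau^2\delta^2$. Hence $F\ge F(x^\circ)$ on the cone near $x^\circ$. On the cone we also have

$$2\tau^2\delta\le\partial_\delta Q\le2.04\,\tau^2\delta\le0.34\,\tau\delta,$$

$$\partial_{\alpha_i}Q\ge0.4\,\tau\delta,\qquad\partial_{\beta_j}Q\ge\beta_j-0.03\,\tau\delta,\qquad\partial_\gamma Q\ge450\,\gamma.$$

Take a positive point of the cone close to $x^\circ$, and one of the coordinates $\alpha_i,\beta_j,\gamma$.

- If the coordinate is at least $95\%$ of its bound in (23), then its partial derivative of $Q$ is at least $0.35\,\tau\delta$. Its partial derivative of $F$ therefore exceeds $\partial_\delta F$, and its ratio to $\delta$ decreases in the next step.
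- Otherwise that ratio changes by a factor $1+o(1)$, and the bound is preserved.

So every step taken sufficiently near $x^\circ$ preserves (23). Since $x^\circ$ is fixed, such a step also ends near $x^\circ$, at a point where $F\ge F(x^\circ)$.

**The limit.** Inequality (8), centered at $x^\circ$, therefore applies inductively. It shows that every positive orbit starting in the cone sufficiently close to $x^\circ$ stays in the cone and in a prescribed small neighborhood of $x^\circ$. These initial points include a non-empty open subset of the simplex.

By Lemma 1(a), such an orbit converges to a FOSP of the simplex problem. At the limit $\|u\|_1\ne\|v\|_1$, and $y$ is small, so the second component has $\|w_2\|_1\ne\|h_2\|_1$. Thus (4) forces $c=0$. If $\delta>0$ at the limit, then $\partial_\delta F>0$, contradicting stationarity. Hence $\delta=0$, and so $y=0$ and $\nabla_yF=0$. All coordinates of $y$ thus belong to $B$.

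Let $d$ be the direction with $\alpha_1=\beta_1=1$ and all other coordinates zero. At $x^\circ$ we have $d^\top\mathcal Hd=2Q(d)=-1$. By continuity, $d^\top\mathcal Hd<0$ at the limit, which is therefore not a SOSP. ∎

This matrix violates (R2) at the coordinate $\delta$. The curvature $\partial_\delta^2F=2\tau^2>0$ is what allows the saddles to attract an open set.
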